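# The Sharp Threshold for Collapsing Categories in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a categorical predictor has many levels, each level may hold far fewer observations than there are continuous predictors. We determine how many observations are needed to learn which levels share a regression vector. We study Gaussian linear regression with $m$ categories of $n$ observations each and $p$ Gaussian predictors whose common covariance is arbitrary and unknown. The categories form a fixed, unknown number of groups, with positive limiting proportions and separations. Let $N=mn$, and suppose that $p/N\to\kappa\in(0,1)$ and $n/\log m\to\nu\in(0,\infty)$. We find an explicit constant $\mathcal I$ such that the groups can be recovered exactly if $\nu\mathcal I>1$, and cannot, in the minimax sense, if $\nu\mathcal I<1$. The constant is positive for every $\kappa<1$, so categories can be collapsed even when every true group has fewer than $p$ observations. A polynomial-time procedure reaches the threshold without an irrepresentable condition. It also attains the asymptotically minimax estimation error of methods that are told the groups. Finally, allowing $\kappa=1$, we show that as $m\to\infty$ an excess $N-p$ of order $p^{2/3}(m\log m)^{1/3}$ is sufficient. This order is necessary for two groups of equal size and equal noise level.

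## 1 Introduction

Regression data are often divided among hospitals, schools or product lines, with coefficients that may change from one category to another. If many categories share their coefficients, pooling them improves estimation. The need for pooling is greatest when the categories are small and the predictors are numerous, but it is then also hardest to see which categories belong together. This raises a basic question: how thinly can the data be spread before no method can collapse the categories correctly?

Earlier work has followed two directions. The first uses fusion penalties. Bondell and Reich (2009), Gertheiss and Tutz (2010), Stokell et al. (2021) and Behdin et al. (2026) fused the effects of factor levels, and Ma and Huang (2017) fused intercepts. Song et al. (2025), our starting point, fused entire coefficient vectors with the pairwise vector fused LASSO. They studied its consistency for a fixed number of categories and predictors, under an irrepresentable condition. That condition involves the inverse Gram matrix of each true group, so it requires at least $p$ observations per group.

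The second direction treats the categories as small batches from a mixture of regressions. Kong et al. (2020), for isotropic predictors, and Jain et al. (2023), for unknown well-conditioned covariances, showed that batches much smaller than $p$ can be useful. They allow non-Gaussian data and many groups. For $s$ balanced groups their guarantees use on the order of $ps^2$ observations, up to logarithmic factors, and do not locate a threshold.

Sharp recovery thresholds are known for Gaussian location mixtures (Ndaoud, 2022; Chen and Yang, 2021; Xie and Huo, 2027), where every unit supplies a noisy copy of its whole mean vector. In regression, a category reveals only $n\ll p$ linear functions of its coefficients, through a design of unknown covariance. For two given samples, Gao and Wang (2022) showed that pooled residuals can test equality of coefficients that cannot be estimated separately. To our knowledge, no sharp threshold was known for an unknown grouping of regressions with $p$ proportional to the total sample size $N$.

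In this paper we establish that threshold. We assume a Gaussian linear model, equal category sizes, a common predictor covariance, and a fixed number of groups with positive limiting proportions and separations. We impose no sparsity and no bound on the condition number. There are three main results.

First, for $p/N\to\kappa\in(0,1)$, the critical category size is $\mathcal I^{-1}\log m$. The constant $\mathcal I$ comes from a matrix equation of order $s+1$ and has a closed form for two symmetric groups. One polynomial-time procedure succeeds above the threshold without knowing any parameter, and every procedure fails below it in the worst case.

Second, when $n$ is any positive multiple of $\log m$, the same procedure attains the exact asymptotic minimax estimation error. Knowing the groups would not reduce it.

Third, as $m\to\infty$, a total of $p+O\{p^{2/3}(m\log m)^{1/3}\}$ observations suffices, and the second term cannot be reduced in order for two symmetric groups. By comparison, separate regressions need $mp$ observations, and least squares within the true groups needs at least $sp$.

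The lower bounds use a prior that ties the covariance to the coefficients, adapting a device of Verzelen and Gassiat (2018). Given the design, it becomes exactly the $g$-prior of Zellner (1986), and the likelihood of a grouping becomes that of a weighted multivariate regression. We analyze this regression by leave-one-out arguments in the tradition of Silverstein and Bai (1995) and El Karoui et al. (2013). The algorithms combine a spectral start with local refinement, as in Lu and Zhou (2016) and Gao et al. (2017). Following Gao and Wang (2022), the start uses pooled residuals.

Section 2 presents the model, the procedure and the threshold. Section 3 treats estimation and the smallest total sample size. Section 4 works out the case of two groups. All proofs are in the supplementary material.

## 2 Category collapsing with many predictors

### 2.1 The model

There are $m$ categories with $n$ observations each, and $N=mn$. Category $u$ has an unknown label $z_u\in\{1,\dots,s\}$, and
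$$Y_u=X_u\beta_u+\sigma_{z_u}\epsilon_u,\qquad \beta_u=\gamma_{z_u}.$$
The rows $x_i$ of the designs are independent $N(0,\Sigma)$ vectors, and the errors are independent standard normal variables, independent of the designs. We write $X$ and $Y$ for the stacked $N\times p$ design and response, and $z_i$ for the label of observation $i$. The true groups are $V_j=\{u:z_u=j\}$. Put
$$\bar\pi_j=|V_j|/m,\qquad \bar\gamma=\sum_j\bar\pi_j\gamma_j,\qquad (K_N)_{jk}=(\gamma_j-\bar\gamma)^\top\Sigma(\gamma_k-\bar\gamma).$$
We use $\|\cdot\|$ for Euclidean and operator norms, and $\|b\|_\Sigma^2=b^\top\Sigma b$.

**Assumption 1.** The number $s\ge2$ and the noise levels $\sigma_j>0$ are fixed, and $\Sigma$ is positive definite. As $N\to\infty$, we have $p/N\to\kappa\in(0,1]$, $\bar\pi_j\to\pi_j>0$ and $K_N\to K$. The limits of $\|\gamma_j-\gamma_k\|_\Sigma$ are positive for $j\ne k$.

We call $(\pi,K,\sigma,\kappa)$ the *limit configuration*. It does not restrict $\bar\gamma$ or the eigenvalues of $\Sigma$. As in Song et al. (2025), a procedure has *category collapsing consistency* if its partition equals $\{V_1,\dots,V_s\}$ with probability tending to one.

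### 2.2 Definition of the collapsing exponent

Let $\kappa<1$, and let $a_j$ be the $j$th column of $K^{1/2}$. Write $I_{s+1}=(e_0,J)$, where $e_0$ is the first column, and define
$$\ell_j=e_0+Ja_j,\qquad W_j=\sigma_j^{-2}\ell_j\ell_j^\top+\kappa JJ^\top .$$
Each $W_j$ is positive definite. Consider the equation
$$C=\kappa\Big\{\sum_j\pi_j(W_j^{-1}+C)^{-1}\Big\}^{-1}.\tag{1}$$
Given its solution, set $D=(C^{-1}+\kappa JJ^\top)^{-1}$, $c_j=C^{-1}D\ell_j$, and
$$v_j=\sigma_j^2+\ell_j^\top D\ell_j,\qquad \Delta_{jk}^2=\|a_j-a_k\|^2-(\ell_j-\ell_k)^\top D(\ell_j-\ell_k).$$

**Lemma 2.1.** *Equation (1) has a unique positive definite solution, which is continuous in $(\pi,W_1,\dots,W_s,\kappa)$. Iterating (1) from $C=0$ converges to it locally uniformly. Moreover, $\Delta_{jk}^2>0$ for $j\ne k$.*

It will turn out that $v_j$ is the best attainable prediction error in group $j$, and $\Delta_{jk}$ is the distance between the best fitted predictors for groups $j$ and $k$. The *collapsing exponent* is $\mathcal I=\min_{j\ne k}\mathcal I_{jk}$, where
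$$\mathcal I_{jk}=\max_{0\le t\le1}\ \frac12\log\frac{tv_j+(1-t)v_k+t(1-t)\Delta_{jk}^2}{v_j^{\,t}\,v_k^{1-t}}.\tag{2}$$
By Lemma 2.1, $\mathcal I>0$.

### 2.3 The procedure

Let $d=N-p$, $\phi=d/N$ and $\eta=(n\phi^3)^{-1/2}$. Let $Q$ be the projection onto the orthogonal complement of the columns of $X$. Write $w=QY$ for the pooled residual and $\Pi=ww^\top/\|w\|^2$. Let $R$ be the $N\times m$ matrix whose $u$th column equals $w$ on category $u$ and is zero elsewhere. Define
$$T=\frac{m}{n\phi^2}\,R^\top\Big\{I-\Pi-\frac{Q-\Pi}{\phi}\Big\}R .$$

**Algorithm 1 (spectral start).**

1. Obtain $\hat T$ from $T$ by setting to zero the eigenvalues not exceeding $m\sqrt\eta$. Represent the categories by the rows of $\hat T/\sqrt m$.
2. Call a row a *core* if at least $m\eta^{1/4}$ rows lie within distance $\eta^{1/4}$ of it. Greedily choose a maximal set of cores that are more than $\eta^{1/8}$ apart. Assign each category to the nearest chosen core. This gives groups $\hat V_j$ with proportions $\hat\pi_j$.
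3. Let $\hat\tau=\|w\|^2/d$. Let $\hat h_j$ be the average of $(w_i^2-\phi\hat\tau)/\phi^2$ over the observations in $\hat V_j$, and $\hat G_{jk}$ the average of $T$ over $\hat V_j\times\hat V_k$. Let $\hat K$ be the positive semidefinite part of $\hat G-(1-\phi)\hat h\hat h^\top/\hat\tau$, and put $\hat\sigma_j^2=\hat\tau+\hat h_j-\hat K_{jj}$.

For a $p\times(s+1)$ matrix $B=(\theta_0,\Theta)$, define $r_i(B)=Y_ie_0-B^\top x_i$. Then
$$r_i(B)^\top W_jr_i(B)=\sigma_j^{-2}\{Y_i-x_i^\top(\theta_0+\Theta a_j)\}^2+\kappa\|\Theta^\top x_i\|^2 .\tag{3}$$
Thus least squares with weights $W_j$ leaves the common coefficient free and shrinks the differences between groups.

**Algorithm 2 (cross-fitted collapsing).** Divide the categories into $n$ folds whose sizes differ by at most one. For each fold, do the following.

1. Run Algorithm 1 on the categories outside the fold. Number its groups by largest overlap with those obtained for the first fold.
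2. Substitute the estimates and $p/N$ into Section 2.2, iterating (1) $N$ times, to obtain $\hat W_j$, $\hat c_j$ and $\hat v_j$.
3. Let $\tilde B$ minimize $\sum_i r_i(B)^\top\hat W_{\hat z_i}r_i(B)$, summed over the observations outside the fold with their estimated labels. Put $\hat\gamma_k=\tilde B\hat c_k$.
4. Assign each category $u$ in the fold to the $k$ that minimizes
$$\|Y_u-X_u\hat\gamma_k\|^2/\hat v_k+n\log\hat v_k.\tag{4}$$

Report the resulting partition. For a category assigned to group $k$, let $\hat\beta_u$ be the vector $\hat\gamma_k$ computed for the first fold.

If a step is undefined, the output is arbitrary. The procedure uses polynomially many arithmetic operations and eigendecompositions. It requires no knowledge of $s$, $\Sigma$ or the limit configuration.

### 2.4 Establishing the threshold

**Theorem 2.2.** *Suppose that Assumption 1 holds with $\kappa<1$ and that $n/\log m\to\nu\in(0,\infty)$.*

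*(a) If $\nu\mathcal I>1$, Algorithm 2 has category collapsing consistency.*

*(b) If $\nu\mathcal I<1$, then for every procedure there is a sequence of models, with the same $(m,n,p)$ and limit configuration, along which its probability of finding the true partition tends to zero. This holds even if the procedure knows the limit configuration. The eigenvalues of $\Sigma$ can be taken in $[1-\kappa-o(1),1]$.*

Theorem 2.2 identifies the boundary for each limit configuration, including unequal group sizes, unequal noise levels and collinear coefficients. Unlimited computation does not move the boundary. When $\kappa>\max_j\pi_j$, no true group has enough observations for its own least squares fit, yet the threshold is still a finite multiple of $\log m$.

## 3 Estimation accuracy and total sample size

### 3.1 Estimation after collapsing

The purpose of collapsing is to estimate the coefficients more accurately. Define
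$$\mathcal L(\hat\beta)=\frac1m\sum_u\|\hat\beta_u-\beta_u\|_\Sigma^2,\qquad \mathcal R=\sum_j\pi_j(v_j-\sigma_j^2).$$

**Theorem 3.1.** *Suppose that Assumption 1 holds with $\kappa<1$ and that $n/\log m\to\nu\in(0,\infty)$. Then Algorithm 2 satisfies $\mathcal L(\hat\beta)\to\mathcal R$ in probability. Conversely, fix $\varepsilon>0$ and any estimator, possibly using the true labels. There is a sequence of models with the same limit configuration along which $P(\mathcal L\ge\mathcal R-\varepsilon)\to1$.*

Not knowing the groups therefore costs nothing to first order, even below the threshold for exact recovery. The error $\mathcal R$ is finite for all $\kappa<1$. In contrast, least squares within the true group $j$ has limiting error $\sigma_j^2\kappa/(\pi_j-\kappa)$ for $\kappa<\pi_j$, which diverges as $\kappa$ approaches $\pi_j$.

### 3.2 The smallest total sample size

We next allow larger categories and ask how close $N$ can be to $p$.

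**Algorithm 3.** Start from the partition of Algorithm 1 and repeat the following step $\lceil\log m\rceil$ times. Represent category $u$ by the vector $(|\hat V_k|^{-1}\sum_{u'\in\hat V_k}T_{uu'})_k$, and move every category to the group whose average vector is nearest.

**Theorem 3.2.** *Suppose that Assumption 1 holds, with $\kappa=1$ allowed, and let $\omega=(N-p)^3/(p^2m\log m)$. The following hold with positive constants $\omega_0,\omega_1$ that depend only on the limit configuration.*

*(a) If $\omega\ge\omega_1$ and $\omega\log m\to\infty$, Algorithm 3 has category collapsing consistency.*

*(b) Let $s=2$, $\pi_1=\pi_2$ and $\sigma_1=\sigma_2$, and let $m\ge4$ be even. If $\omega\le\omega_0$, then for every procedure there is a sequence of models with this limit configuration along which its probability of finding the true partition is eventually at most $3/4$.*

When $m\log m=o(p)$, a total of $\{1+o(1)\}p$ observations is thus enough. To first order, collapsing needs no more data than fitting one regression that ignores the categories.

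## 4 Two groups

**Corollary 1.** *Let $s=2$, $\pi_1=\pi_2$, $\sigma_1=\sigma_2=\sigma$, $\|\gamma_1-\gamma_2\|_\Sigma\to2\rho$ and $\kappa\in(0,1)$. Then*
$$\mathcal I=\frac12\log\Big\{1+\frac{(1-\kappa)(\rho^2-q)}{\sigma^2+q}\Big\},$$
*where $q$ is the positive root of $\kappa^2q^2+\{\kappa\sigma^2+(1-2\kappa)\rho^2\}q-\kappa\rho^2\sigma^2=0$.*

As $\kappa\to0$, the exponent tends to $\frac12\log(1+\rho^2/\sigma^2)$, which is the exponent for known coefficients. As $\kappa\to1$,
$$\mathcal I\sim\frac{(1-\kappa)^3\rho^4}{2(\rho^2+\sigma^2)^2},$$
in agreement with the cube in Theorem 3.2. Table 1 evaluates the formula.

*Table 1. The critical value $1/\mathcal I$ of $n/\log m$.*

| | $\kappa\to0$ | $\kappa=1/4$ | $\kappa=1/2$ | $\kappa=3/4$ |
|---|---|---|---|---|
| $\rho/\sigma=1$ | 2.9 | 6.2 | 26.8 | 338 |
| $\rho/\sigma=3$ | 0.87 | 1.19 | 4.0 | 86 |

## Supplementary material

Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on the limit configuration and, where relevant, on the bounds for $n/\log m$. We use three standard facts (Davidson and Szarek, 2001; Vershynin, 2018).

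- **(F1)** For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
- **(F2)** For standard Gaussian $g$ and a fixed matrix $S$, $|g^\top Sg-\operatorname{tr}S|\lesssim\|S\|_F\sqrt y+\|S\|y$ with probability at least $1-2e^{-y}$.
- **(F3)** There is a set of at most $9^k$ unit vectors such that every symmetric $k\times k$ matrix $S$ satisfies $\|S\|\le2\max|\xi^\top S\xi|$, with the maximum over that set.

Let $a_j^N$ be the columns of $K_N^{1/2}$. By polar decomposition, $\gamma_j=\theta_0+\Theta a_j^N$ with $\theta_0=\bar\gamma$ and $\Theta^\top\Sigma\Theta=I_s$. The algorithms are equivariant under $Y\mapsto Y+Xb$ and under invertible linear changes of the predictors. In analyzing them, we may therefore take $\Sigma=I$ and $\theta_0=0$, and let $\Theta$ consist of the first $s$ coordinate vectors.

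### S1 Proof of Lemma 2.1 and some identities

Let $\mathcal H(C)$ be the right side of (1). It is increasing in the positive semidefinite order. The harmonic–arithmetic mean inequality gives $\mathcal H(C)\preceq\kappa(\sum_j\pi_jW_j^{-1}+C)$. The iterates from zero therefore increase to a solution, and every solution lies between $\mathcal H(0)$ and $\kappa(1-\kappa)^{-1}\sum_j\pi_jW_j^{-1}$.

Let $C$ and $C'$ be solutions, and let $\lambda$ be the least number with $C'\preceq\lambda C$. If $\lambda>1$, then $C'\preceq\mathcal H(\lambda C)\prec\lambda\mathcal H(C)=\lambda C$, a contradiction. By symmetry, $C=C'$. Uniqueness and the two-sided bounds give continuity. Dini's theorem, applied to the traces, gives locally uniform convergence.

Put $F_j=J-e_0a_j^\top$, $\Omega_j=W_j^{-1}+C$ and $A=I+\kappa J^\top CJ$. Since $(e_0,F_j)$ is the inverse of $(\ell_j,J)^\top$,
$$W_j^{-1}=\sigma_j^2e_0e_0^\top+F_jF_j^\top/\kappa,\qquad \Omega_jJ=F_j/\kappa+CJ,\qquad J^\top\Omega_jJ=A/\kappa .$$
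The definition of $D$ gives $c_j=\ell_j-\kappa JJ^\top D\ell_j$ and $J^\top DJ=(I-A^{-1})/\kappa$. Hence
$$\Delta_{jk}^2=\kappa^{-1}(a_j-a_k)^\top\{A^{-1}-(1-\kappa)I\}(a_j-a_k).\tag{5}$$
Equation (1) implies
$$\sum_j\pi_j\Omega_j-C/\kappa=\sum_j\pi_j(\Omega_j-C/\kappa)\Omega_j^{-1}(\Omega_j-C/\kappa).$$
Multiplying by $J^\top$ and $J$ turns the left side into $\{I-(1-\kappa)A\}/\kappa^2$. This matrix is therefore positive semidefinite. It annihilates $\xi$ only if $\Omega_jJ\xi$, and hence $a_j^\top\xi$, does not depend on $j$. That fails for $\xi=a_j-a_k$, so (5) is positive. $\square$

We record three consequences. First, $Cc_j=D\ell_j$, $F_j^\top c_j=-\kappa J^\top D\ell_j$ and $I-F_jJ^\top=e_0\ell_j^\top$. Together with the formula for $c_j$, these give
$$e_0^\top c_j=1,\qquad \Omega_jc_j=v_je_0,\qquad c_k-c_j=JA^{-1}(a_k-a_j).\tag{6}$$

Second, let $\mathcal N(\cdot\,;S)$ denote the $N(0,S)$ density. Under $N(0,\Omega_k)$, the variables $c_k^\top r$ and $J^\top r$ are independent, with covariances $v_k$ and $A/\kappa$. The map from $r$ to these variables has determinant one. Thus
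$$-2\log\mathcal N(r;\Omega_k)=\psi_k(r)+\text{a term free of }k,\qquad \psi_k(r)=(c_k^\top r)^2/v_k+\log v_k.\tag{7}$$

Third, put $\Lambda_j=\Omega_j-\kappa(1-\kappa)\Omega_jJJ^\top\Omega_j$, which is positive semidefinite because $(1-\kappa)A\preceq I$. Let $r\sim N(0,\Lambda_j)$. By (5) and (6), $c_j^\top r$ and $\mu=(c_k-c_j)^\top r$ are independent, with variances $v_j$ and $\Delta_{jk}^2$. Given $\mu$, the variable $L_{jk}(r)=\{\psi_j(r)-\psi_k(r)\}/2$ is the log likelihood ratio of $N(-\mu,v_k)$ to $N(0,v_j)$, evaluated at $c_j^\top r$. Integrating over $c_j^\top r$ and then over $\mu$ gives, for $0\le t\le1$,
$$E\,e^{tL_{jk}(r)}=\Big\{\frac{v_j^{\,t}v_k^{1-t}}{tv_j+(1-t)v_k+t(1-t)\Delta_{jk}^2}\Big\}^{1/2}.\tag{8}$$

### S2 The spectral start

Let $\tau=\sum_j\bar\pi_j(\sigma_j^2+\|a_j^N\|^2)$ and $h_j=\sigma_j^2+\|a_j^N\|^2-\tau$. Let $Z$ be the $m\times s$ matrix of group indicators, and define
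$$G=K_N+(1-\phi)hh^\top/\tau,\qquad \mathsf E=T-ZGZ^\top .$$

**Lemma S1.** *Suppose that Assumption 1 holds, $\eta\to0$ and $\log m\lesssim n$. There is $c>0$ such that the following hold for $1\le y\le c\phi n$. With probability $1-O(e^{-y})$,*
$$\|\mathsf E\|\lesssim m\eta\sqrt y,\qquad \sum_u\big(\|w_u\|^2/n-\phi\tau-\phi^2h_{z_u}\big)^2\lesssim my/n .$$
*With probability $1-O(me^{-y})$, every entry of $\mathsf EZ$ is $O(m\eta\sqrt y)$.*

**Proof.** Let $X_0$ be the first $s$ columns of $X$. The other columns are independent of $(X_0,Y)$. Let $P_0$ project onto the columns of $X_0$, and put $Y^\circ=(I-P_0)Y$. Given $(X_0,Y)$, the range of $Q$ is a uniform $d$-dimensional subspace of the orthogonal complement of $X_0$. We may therefore write
$$w=bY^\circ+\lambda g^\circ,\qquad \lambda^2=b(1-b)\|Y^\circ\|^2/\|g^\circ\|^2 .$$
Here $b\sim\mathrm{Beta}(d/2,(p-s)/2)$ and $g\sim N(0,I_N)$ are independent of each other and of $(X_0,Y)$, and $g^\circ$ is the part of $g$ orthogonal to $(X_0,Y)$.

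Let $f=Y^\circ-w$, and let $P_1$ project onto the orthogonal complement of $(X_0,w,f)$. By rotation invariance, given $(X_0,Y,w)$, the matrix $Q-\Pi$ is a uniform projection of rank $d-1$ within the range of $P_1$, which has dimension $N-s-2$. Since $X_0$, $w$ and $f$ are mutually orthogonal, $T=T_0+T_1$, where
$$T_0=\frac m{n\phi^2}R^\top\Big(P_0+\frac{ff^\top}{\|f\|^2}\Big)R,\qquad T_1=\frac m{n\phi^2}R^\top\Big(P_1-\frac{Q-\Pi}\phi\Big)R .$$

*The term $T_0$.* Put $\delta=\sqrt{y/N}\le\sqrt{c\phi}$ and $U=(X_0,Y,g)$, and let $S_u$ be the deviation of $U_u^\top U_u/n$ from its mean. By (F2), with probability $1-O(e^{-y})$,
$$U^\top U/N=\operatorname{diag}(I_s,\tau,1)+O(\delta),\qquad b=\phi+O(\sqrt\phi\,\delta),$$
$$\max_u\|U_u\|^2\lesssim n,\qquad \sum_u\|S_u\|^2\lesssim my/n.$$
The first bound uses $\sum_j\bar\pi_ja_j^N=0$, and the third uses $\log m\lesssim n$. The last follows from $(E\|S_u\|^{2y})^{1/y}\lesssim y/n$ and the inequalities of Minkowski and Markov. On this event,
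$$w=\phi Y+\lambda g+(X_0,Y)t_1,\qquad f=(1-\phi)Y-\lambda g+(X_0,Y)t_2,$$
with $\|t_1\|\lesssim\sqrt\phi\,\delta$, $\|t_2\|\lesssim\delta$ and $\lambda^2=\phi(1-\phi)\tau+O(\sqrt\phi\,\delta)$. In particular, the coefficients of $w$ on $U$ are $O(\sqrt\phi)$, so $\|R\|^2=\max_u\|w_u\|^2\lesssim\phi n$.

For $u\in V_j$, replace $U_u^\top U_u/n$ by its mean. Up to errors $O\{\sqrt\phi(\delta+\|S_u\|)\}$, this gives
$$X_{0u}^\top w_u/n=\phi a_j^N,\qquad f_u^\top w_u/n=\phi(1-\phi)h_j,\qquad \|w_u\|^2/n=\phi\tau+\phi^2h_j.\tag{9}$$
The last relation proves the second bound of the lemma.

Put $\mu_u=(X_{0u},f_u)^\top w_u/(\phi n)$. Since $\|f\|^2=(1-b)\|Y^\circ\|^2$ and $1-\phi$ is bounded below,
$$(T_0)_{uu'}=\mu_u^\top\big[\operatorname{diag}\big(I_s,\{(1-\phi)\tau\}^{-1}\big)+O(\delta)\big]\mu_{u'} .$$
By (9), the squared distances of the $\mu_u$ from $(a_{z_u}^N,(1-\phi)h_{z_u})$ sum to $O\{my/(\phi n)\}$. Hence $\|T_0-ZGZ^\top\|\lesssim m\sqrt{y/(\phi n)}\le m\eta\sqrt y$. With probability $1-O(me^{-y})$ we also have $\max_u\|S_u\|\lesssim\sqrt{y/n}$, and then every entry of $T_0-ZGZ^\top$ is $O(\eta\sqrt y)$.

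*The term $T_1$.* Condition on $(X_0,Y,w)$, with $\|R\|^2\lesssim\phi n$. The squared length of a uniformly projected unit vector is a ratio of chi-squared variables. By (F2) and polarization, for fixed $\xi,\xi'$ and for $y'\ge1$ at most a small multiple of $d$,
$$|\xi^\top\{P_1-(Q-\Pi)/\phi\}\xi'|\lesssim\|\xi\|\|\xi'\|\sqrt{y'/d}$$
with probability $1-O(e^{-y'})$. Taking $y'=y+m\log9$ and using (F3) gives $\|T_1\|\lesssim(m/\phi)\sqrt{my/d}=m\eta\sqrt y$. Taking $y'=y$, with $\xi$ a column of $R$ and $\xi'$ a column of $RZ$, gives the same bound for each entry of $T_1Z$. A union bound completes the proof. $\square$

**Lemma S2.** *Under the conditions of Lemma S1, with probability $1-O\{\exp(-\eta^{-1/2})\}$, Algorithm 1 finds $s$ groups and misassigns $O(m\sqrt\eta)$ categories, up to renaming the groups. If $\kappa<1$, then on the same event $(\hat\pi,\hat K,\hat\sigma)=(\pi,K,\sigma)+o(1)$.*

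**Proof.** Take $y=\eta^{-1/2}$, so that $\|\mathsf E\|\lesssim m\eta^{3/4}=o(m\sqrt\eta)$. Then $\hat T$ has rank at most $s$ and $\|\hat T-ZGZ^\top\|\le2m\sqrt\eta$. Thus $\|\hat T-ZGZ^\top\|_F^2\le8sm^2\eta$.

Call the rows of $ZGZ^\top/\sqrt m$ the targets. They take $s$ values, whose distances are bounded below because $G\succeq K_N$. Call a category good if its row of $\hat T/\sqrt m$ is within $\eta^{1/4}/2$ of its target. At most $32sm\sqrt\eta$ categories are not good. Consequently every good category is a core. Every core has a good neighbor, and so lies within $\frac32\eta^{1/4}$ of a target. Exactly one core is therefore chosen near each target, and all good categories are assigned correctly.

When $\kappa<1$, $\phi$ is bounded below. The first two bounds of Lemma S1 and the Cauchy–Schwarz inequality then give $(\hat G,\hat h,\hat\tau)=(G,h,\tau)+o(1)$. This proves the last claim. $\square$

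**Proof of Theorem 3.2(a).** We have $n\phi^3=(p/N)^2\omega\log m$, so $\eta\to0$ and $\log m\lesssim n$. By Lemma S2 and its proof, with probability tending to one the starting partition has $o(m)$ errors and $\|\mathsf E\|=o(m)$. Apply Lemma S1 again with $y=\log m+\eta^{-1/2}$. With probability tending to one, all entries of $\mathsf EZ/m$ are $O(\omega_1^{-1/2})+o(1)$.

Suppose the current partition has indicator matrix $\hat Z$ and $l=o(m)$ errors. The vectors used in the next step are the rows of
$$\{ZGZ^\top\hat Z+\mathsf EZ+\mathsf E(\hat Z-Z)\}(\hat Z^\top\hat Z)^{-1}.$$
Let $\varrho>0$ be a fixed lower bound on the distances between rows of $G$. Row $u$ of the first term is within $o(1)$ of row $z_u$ of $G$. The average vector of group $j$ is within $o(1)$ of row $j$ of $G$, because $\|\mathsf E\|=o(m)$. For large $\omega_1$, the rows of the second term have norm below $\varrho/8$.

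A category can therefore be misassigned only if its row of the third term has norm at least $\varrho/4$. The number of such rows is $O(\|\mathsf E\|^2l/m^2)$, which is at most $l/3$ for large $N$. After $\lceil\log m\rceil$ steps no error remains. $\square$

### S3 A conjugate prior

Let $\Psi_1$ and $\Psi_2$ be independent standard Gaussian matrices of sizes $p\times s$ and $d\times s$. Set
$$\Theta=\kappa^{-1/2}\Psi_1(\Psi_2^\top\Psi_2)^{-1/2},\qquad \Sigma=(I+\kappa\Theta\Theta^\top)^{-1},\qquad \gamma_j=\theta_0+\Theta a_j .$$
The labels are fixed or drawn independently of $\Theta$. For $\kappa<1$, the law of large numbers gives $(I+\kappa\Theta^\top\Theta)^{-1}\to(1-\kappa)I$ in probability. Hence $\Theta^\top\Sigma\Theta\to I$, and the eigenvalues of $\Sigma$ lie in $[1-\kappa-o_P(1),1]$.

Integrating out the Wishart matrix $\Psi_2^\top\Psi_2$ shows that $\Theta$ has density proportional to $\det(I+\kappa\Theta^\top\Theta)^{-N/2}$. This cancels the determinant in the density of $X$ given $\Theta$. The joint density of $(X,\Theta)$ is thus proportional to
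$$\exp\{-\|X\|_F^2/2-\kappa\|X\Theta\|_F^2/2\}.\tag{10}$$

Give $\theta_0$ an independent $N(0,\lambda I)$ prior, and let $Y^0=Y-X\theta_0$, whose law does not involve $\theta_0$. Define a second law $\mathbb Q$ by keeping the law of $(z,\Theta,X,Y^0)$ and setting
$$\theta_0=\zeta-(X^\top X)^{-1}X^\top Y^0,$$
with $\zeta\sim N(0,\lambda I)$ independent. For fixed $N$, the total variation distance between the two laws tends to zero as $\lambda\to\infty$, by dominated convergence. Choose $\lambda$ so that it is at most $1/N$.

Under $\mathbb Q$, $\zeta=(X^\top X)^{-1}X^\top Y$ is a function of the data, so its density cancels from the posterior. By (3), (10) and $\det W_j=\kappa^s/\sigma_j^2$, the posterior of $z$ and $B=(\theta_0,\Theta)$ is exactly
$$\mathbb Q(z,B\mid X,Y)\ \propto\ P(z)\prod_i\mathcal N\big(r_i(B);W_{z_i}^{-1}\big).\tag{11}$$

Provided the label proportions converge to $\pi$, the prior gives probability tending to one to models within $o(1)$ of the limit configuration. An upper bound on a procedure's probability of success under $\mathbb Q$ therefore holds, up to $o(1)$, along some deterministic sequence satisfying Assumption 1. It suffices to prove the lower bounds under $\mathbb Q$.

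### S4 The weighted least squares fit

Throughout this section, $\kappa<1$, $n\asymp\log m$, $\bar\pi\to\pi$, and $\gamma_j=\theta_0+\Theta a_j^N$ with $a_j^N\to a_j$ and $\Theta^\top\Sigma\Theta\to I$. This covers Assumption 1. The residuals and errors below do not depend on $\theta_0$, so it also covers $\mathbb Q$, by conditioning on $(z,\Theta)$.

Let $\hat B$ minimize $\sum_ir_i(B)^\top W_{z_i}r_i(B)$, using the true labels and the limiting weights. Write
$$\mathbf x_i=I_{s+1}\otimes x_i,\qquad M=\sum_i\mathbf x_iW_{z_i}\mathbf x_i^\top,\qquad \Xi=B-\hat B,$$
where $B=(\theta_0,\Theta)$ is now the true parameter. A subscript $-i$, $-u$ or $-\mathcal F$ indicates that an observation, a category or a fold is omitted. Let $H_u$ have blocks $\mathbf x_i^\top M_{-u}^{-1}\mathbf x_{i'}$, for $i,i'$ in category $u$.

**Lemma S3.** *The following limits hold in probability.*

*(a) $\max_u\|H_u-I_n\otimes C\|\to0$. In coordinates where $\Sigma=I$, the matrix $C_N$ of traces of the $p\times p$ blocks of $M^{-1}$ tends to $C$.*

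*(b) Let $\varepsilon_N\to0$. Consider all fits $\tilde B$ obtained by omitting a subset of one fold, changing the labels of at most $\varepsilon_NN$ observations, changing each $W_j$ by at most $\varepsilon_N$, and changing $Y$ by at most $\varepsilon_N\sqrt N$ in norm. Then $\sup\|\Sigma^{1/2}(\tilde B-\hat B)\|\to0$.*

*(c) $\Xi^\top\Sigma\Xi\to C-\kappa(1-\kappa)CJJ^\top C$ and $\Theta^\top\Sigma\Xi\to(1-\kappa)J^\top C$.*

**Proof.** For (a) and (b), take $\Sigma=I$ and $\theta_0=0$. By (F1) and a union bound over folds, the following hold with probability tending to one. We have $\|X\|^2+\|Y\|^2\lesssim N$. After any subset of one fold is omitted, all eigenvalues of $M$ are of order $N$ and the fit is bounded. When we condition on retained observations below, we use only these bounds on the corresponding matrix and fit, which do not involve the omitted data.

(a) Omitting at most $n$ observations changes $M^{-1}$ by a matrix of rank $O(n)$ and norm $O(1/N)$. It therefore changes the block traces by $O(n/N)$. By (F2), all entries of all the $H_u$ are within $O(\sqrt{\log N/N})$ of their conditional means, with probability tending to one. Since $H_u$ has order $O(\log N)$, we get $\max_u\|H_u-I_n\otimes C_N\|\to0$. Likewise, $H_i=\mathbf x_i^\top M_{-i}^{-1}\mathbf x_i=C_N+o_P(1)$ uniformly over observations $i$.

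The Woodbury identity gives $\mathbf x_i^\top M^{-1}\mathbf x_i=(H_i^{-1}+W_{z_i})^{-1}$. Taking block traces in $MM^{-1}=I$ yields $\sum_iW_{z_i}(H_i^{-1}+W_{z_i})^{-1}=pI$. Hence
$$\sum_j\pi_j(W_j^{-1}+C_N)^{-1}C_N=\kappa I+o_P(1).$$
The eigenvalues of $C_N$ are bounded above and below. Uniqueness in Lemma 2.1 now gives $C_N\to C$.

(b) The normal equations give $r_i(\hat B)=(I+H_iW_{z_i})^{-1}r_i(\hat B_{-i})$. The matrix factor is bounded. Given the other observations, $r_i(\hat B_{-i})$ is centered Gaussian with bounded covariance. Therefore $\sum_i\|r_i(\hat B)\|^4=O_P(N)$. By the Cauchy–Schwarz inequality, the sum of $\|r_i(\hat B)\|^2$ over any $O(\varepsilon_NN+N/n)$ observations is uniformly $o_P(N)$.

Mark the perturbed problem with tildes, and give omitted observations weight zero. Subtracting the two sets of normal equations gives
$$\tilde M\operatorname{vec}(\tilde B-\hat B)=\sum_i\mathbf x_i\{\tilde W_i\tilde r_i(\hat B)-W_{z_i}r_i(\hat B)\}.$$
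The squared norms of the vectors in braces sum to $o_P(N)$. The right side thus has norm at most $\|X\|\,o_P(\sqrt N)=o_P(N)$. Since $\|\tilde M^{-1}\|\lesssim1/N$, (b) follows.

(c) First work under $\mathbb Q$, with the given labels and in the original coordinates. By (11), $\operatorname{vec}\Xi\sim N(0,M^{-1})$ given the data. The matrix $\Sigma^{-1}-I$ is positive semidefinite, with rank $s$ and norm $O_P(1)$. Hence $\|M^{-1}\|=O_P(1/N)$, and the block traces of $M^{-1}$ differ from those in (a) by $O_P(1/N)$. It follows that
$$\Xi^\top\Xi\to C,\qquad \Xi^\top\xi=o_P(1)\|\xi\|\quad\text{for any vector }\xi\text{ determined by the data and labels}.\tag{12}$$
Since $\Theta=\hat BJ+\Xi J$ and $\hat BJ=O_P(1)$, we also have
$$\Theta^\top\Xi\to J^\top C.\tag{13}$$
Now use $\Sigma=I-\kappa\Theta(I+\kappa\Theta^\top\Theta)^{-1}\Theta^\top$ and $\Theta^\top\Sigma=(I+\kappa\Theta^\top\Theta)^{-1}\Theta^\top$. These give (c) under $\mathbb Q$.

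To pass to any other sequence, remove $\theta_0$, whiten the predictors and rotate them. In both models $X$ is then standard Gaussian, and $\Theta$ is within $o_P(1)$ of the first $s$ coordinate vectors. Use the same $X$ and errors in both. The responses differ by $o_P(\sqrt N)$, so by (b) the fits differ by $o_P(1)$. The limits are therefore the same. $\square$

**Lemma S4.** *On an enlarged probability space there are vectors $r_i^*\sim N(0,\Lambda_{z_i})$, independent within each fold, such that the following hold uniformly in $u$ and $k$.*

*(a) After one renaming of the groups, the score (4) equals $\sum_{i\in u}\psi_k(r_i^*)+o_P(n)$.*

*(b) Up to a term free of $k$, the same expansion holds for*
$$-2\log\mathcal N\big((r_i(\hat B_{-u}))_{i\in u};\ I_n\otimes W_k^{-1}+H_u\big).\tag{14}$$

**Proof.** For a fresh observation from group $j$,
$$r(\hat B)=\sigma_j\epsilon e_0-\{F_j+o(1)\}\Theta^\top x+\Xi^\top x.$$
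By Lemma S3(c), its conditional covariance tends to
$$\sigma_j^2e_0e_0^\top+F_jF_j^\top-(1-\kappa)(F_jJ^\top C+CJF_j^\top)+C-\kappa(1-\kappa)CJJ^\top C=\Lambda_j,\tag{15}$$
where the equality uses $\Omega_jJ=F_j/\kappa+CJ$.

Given the data outside a fold $\mathcal F$, the vectors $r_i(\hat B_{-\mathcal F})$, $i\in\mathcal F$, are independent centered Gaussians. By Lemma S3(b), their covariances are $\Lambda_{z_i}+o_P(1)$, uniformly over folds. Write each as the square root of its covariance times a standard Gaussian vector $g_i$, and put $r_i^*=\Lambda_{z_i}^{1/2}g_i$.

Since $\log m\lesssim n$, the maximum of $O(m)$ chi-squared variables with $O(n)$ degrees of freedom is $O_P(n)$. Hence
$$\max_u\sum_{i\in u}\|r_i^*\|^2=O_P(n),\qquad \max_u\sum_{i\in u}\|r_i(\hat B_{-\mathcal F})-r_i^*\|^2=o_P(n),\tag{16}$$
where $\mathcal F$ is the fold containing $u$.

Lemma S2 holds for all $n$ fold complements simultaneously, because each fails with probability $O\{\exp(-cn^{1/4})\}$. On this event, matching each run to the truth agrees with the algorithm's matching, up to one common permutation. We use the former matching, which does not involve the data in the fold. Lemma 2.1 then gives $(\hat W_j,\hat c_j,\hat v_j)\to(W_j,c_j,v_j)$, uniformly over folds.

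By Lemma S3(b), the columns of $\tilde B-\hat B_{-\mathcal F}$ and $\hat B_{-u}-\hat B_{-\mathcal F}$ are uniformly $o_P(1)$ in $\|\cdot\|_\Sigma$. Both differences are independent of $X_u$. The same chi-squared bound therefore shows that (16) holds with $\tilde B$ or $\hat B_{-u}$ in place of $\hat B_{-\mathcal F}$.

Part (a) follows because $Y_i-x_i^\top\hat\gamma_k=\hat c_k^\top r_i(\tilde B)$. For (b), Lemma S3(a) shows that the covariance in (14) is $I_n\otimes\Omega_k+o_P(1)$ in operator norm. Replacing it by $I_n\otimes\Omega_k$ changes the log determinant and the quadratic form by $o_P(n)$. Now apply (7). $\square$

### S5 Proofs of Theorems 2.2 and 3.1

**Proof of Theorem 2.2(a).** Fix $\varepsilon>0$. By Lemma S4(a), outside an event of vanishing probability, a category $u\in V_j$ is assigned to $k\ne j$ only if $\sum_{i\in u}L_{jk}(r_i^*)\ge-\varepsilon n$. By (2), (8) and Markov's inequality,
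$$P\Big\{\sum_{i\in u}L_{jk}(r_i^*)\ge-\varepsilon n\Big\}\le e^{-n(\mathcal I-\varepsilon)}.\tag{17}$$
If $\nu(\mathcal I-\varepsilon)>1$, the sum of these probabilities over $u$ and $k$ tends to zero. $\square$

**Proof of Theorem 2.2(b).** Work under $\mathbb Q$, with labels drawn independently from $\pi$. Choose $j\ne k$ with $\mathcal I_{jk}=\mathcal I$.

The log moment generating function of $L_{jk}$ is convex and vanishes at $0$ and $1$. By (8), its minimum over the real line is $-\mathcal I$. Its Legendre transform thus equals $\mathcal I$ at zero. The transform is continuous there, because $L_{jk}$ takes both signs with positive probability. Fix $\mathcal I'\in(\mathcal I,1/\nu)$. By the lower bound in Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3), there is $\varepsilon>0$ such that, for $u\in V_j$ and large $n$,
$$P\Big\{\sum_{i\in u}L_{jk}(r_i^*)>\varepsilon n\Big\}\ge e^{-n\mathcal I'}.$$

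With probability tending to one, the first fold contains at least $\pi_jm/(2n)$ categories from $V_j$. Given the labels, the displayed events are independent for these categories. Since $(m/n)e^{-n\mathcal I'}\to\infty$, one of them occurs with probability tending to one.

Integrate (11) over $B$. The factors outside category $u$ are proportional to a Gaussian density with mean $\hat B_{-u}$ and covariance $M_{-u}^{-1}$. Hence, given the other labels, the posterior probability that $z_u=k$ is proportional to $\pi_k$ times the density in (14). By Lemma S4(b), changing the label of the category found above multiplies the posterior probability by at least $(\pi_k/\pi_j)e^{\varepsilon n-o_P(n)}$.

Let $\mathfrak p(\cdot)$ be the posterior of the label vector. We have shown that $\mathfrak p(z)\to0$ in probability at the true $z$. Therefore $E\sum_{z'}\mathfrak p(z')^2=E\,\mathfrak p(z)\to0$. A partition corresponds to at most $s!$ label vectors. Every procedure thus succeeds with probability at most $s!\,E\max_{z'}\mathfrak p(z')$, which tends to zero. $\square$

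**Proof of Theorem 3.1.** Put $\delta_j=\gamma_j-\hat Bc_j$. For a fresh observation from group $j$, $c_j^\top r(\hat B)=\sigma_j\epsilon+x^\top\delta_j$. By (6) and (15),
$$\sigma_j^2+\|\delta_j\|_\Sigma^2\to c_j^\top\Lambda_jc_j=v_j.$$
Lemma S3(b) gives $\|\hat\gamma_j-\hat Bc_j\|_\Sigma\to0$. By (17), a vanishing fraction of the categories is misassigned, and their errors are uniformly $O_P(1)$. This proves the first claim.

For the converse, work under $\mathbb Q$ with fixed labels. We have $\delta_j=\Xi c_j+\kappa\Theta J^\top D\ell_j$. By (13) and $Cc_j=D\ell_j$,
$$\Sigma^{-1}\Xi c_j=\Xi c_j+\kappa\Theta\Theta^\top\Xi c_j=\delta_j+o_P(1).$$
Thus $\Sigma\delta_j=\Xi c_j+o_P(1)$. Given any estimator, let $\bar\beta_j$ be its average over $V_j$, and put $\xi=\hat Bc_j-\bar\beta_j$. By (12),
$$\|\gamma_j-\bar\beta_j\|_\Sigma^2=\|\delta_j\|_\Sigma^2+\|\xi\|_\Sigma^2+o_P(1)\|\xi\|\ \ge\ v_j-\sigma_j^2-o_P(1),$$
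because the eigenvalues of $\Sigma$ are bounded below. Convexity gives $\mathcal L\ge\sum_j\bar\pi_j\|\gamma_j-\bar\beta_j\|_\Sigma^2\ge\mathcal R-o_P(1)$. $\square$

### S6 Proofs of Theorem 3.2(b) and Corollary 1

**Proof of Theorem 3.2(b).** Let $2\rho$ be the limiting separation and $\sigma$ the common noise level. Fix a balanced label vector $z$. Exchanging category 1 with each category of the other group gives $m/2$ further label vectors. These $m/2+1$ vectors define distinct partitions. Draw the labels uniformly from them.

If $N\le p$, take $\Sigma=I$. Then $X$ has full row rank, so a sufficiently wide Gaussian prior on $\theta_0$ makes the laws of the data under these labels arbitrarily close in total variation. The success probability is at most $1/3+o(1)$. Gao and Wang (2022) noted this obstruction for two samples.

If $d\ge1$, use the prior of Section S3 with a single column $\Theta$ and $\gamma_\pm=\theta_0\pm\rho\Theta$. Then $\kappa\Theta^\top\Sigma\Theta\sim\mathrm{Beta}(p/2,d/2)$, so $\Theta^\top\Sigma\Theta\to1$, also when $\kappa=1$. Let $O$ be an orthonormal basis of the range of $Q$, chosen uniformly given $X$. By (10), it is a uniformly distributed $N\times d$ frame.

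Under $\mathbb Q$, the data are equivalent to $(X,O^\top Y^0)$ together with the independent vector $\zeta$. By (10), $X\Theta\sim N(0,(I-OO^\top)/\kappa)$ given $X$. Let $\Gamma_z$ be the diagonal matrix of the observations' signs, and put $S_z=O^\top\Gamma_zO$. Then
$$O^\top Y^0\mid X,O,z\ \sim\ N\big(0,\ \sigma^2I+\rho^2(I-S_z^2)/\kappa\big).$$
These covariances are at least $\sigma^2I$. The Kullback–Leibler divergence between an alternative $z'$ and $z$ is therefore $O(E\|S_z^2-S_{z'}^2\|_F^2)$.

For a fixed unit vector $\xi$, $O\xi$ is uniform on the sphere. Since $\operatorname{tr}\Gamma_z=0$, concentration on the sphere makes $\xi^\top S_z\xi$ sub-Gaussian with variance proxy $O(1/N)$. By (F3), $E\|S_z\|^4\lesssim\phi^2$, and the same holds for $z'$.

The matrix $\Gamma=\Gamma_z-\Gamma_{z'}$ has trace zero and $2n$ nonzero entries, all equal to $\pm2$. For a uniform unit vector $g/\|g\|$, independence of length and direction gives
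$$E\Big(\frac{g^\top\Gamma g}{\|g\|^2}\Big)^4=\frac{E(g^\top\Gamma g)^4}{E\|g\|^8}\lesssim\frac{n^2}{N^4}.$$
By polarization, the same bound holds for the fourth moment of every entry of $S_z-S_{z'}$. Hence $E\|S_z-S_{z'}\|_F^4\lesssim(n\phi^2)^2$.

Write $S_z^2-S_{z'}^2=S_z(S_z-S_{z'})+(S_z-S_{z'})S_{z'}$. The Cauchy–Schwarz inequality bounds each divergence by $O(n\phi^3)=O(\omega\log m)$. By Fano's inequality, the average success probability is at most
$$\frac{O(\omega\log m)+\log2}{\log(m/2+1)},$$
which is below $0.7$ when $m\ge4$ and $\omega_0$ is small. $\square$

**Proof of Corollary 1.** Rotate so that $a_\pm=(\pm\rho,0)^\top$, and index the coordinates of $\mathbb R^3$ by $0,1,2$. Equation (1) is invariant under a sign change of coordinate 1 or 2. By uniqueness, $C$ and $D$ are diagonal, and $v_1=v_2=v$. The Woodbury identity turns (1) into
$$D-\sum_j\pi_jD\ell_j\ell_j^\top D/v_j=(1-\kappa)C.$$
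Put $q=\rho^2D_{11}$. Since $D_{00}=C_{00}$ and $D_{11}/C_{11}=1-\kappa q/\rho^2$, the first two diagonal entries give
$$D_{00}=\kappa v,\qquad (1-q/v)(1-\kappa q/\rho^2)=1-\kappa.$$
From $v=\sigma^2+D_{00}+q$ we get $v=(\sigma^2+q)/(1-\kappa)$, and substitution yields the stated quadratic. Finally, $\Delta_{12}^2=4(\rho^2-q)$, and the maximum in (2) is attained at $t=1/2$. $\square$

## References

Behdin, K., Benbaki, R., Radchenko, P., and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics*, 65.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland.

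Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research*, 18.

Gao, F. and Wang, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Annals of Statistics*, 50.

Gertheiss, J. and Tutz, G. (2010). Sparse modeling of categorial explanatory variables. *Annals of Applied Statistics*, 4.

Jain, A., Sen, R., Kong, W., Das, A., and Orlitsky, A. (2023). Linear regression using heterogeneous data batches. arXiv:2309.01973.

Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. (2020). Meta-learning for mixed linear regression. arXiv:2002.08936.

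Lu, Y. and Zhou, H. H. (2016). Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54.

Song, C., Zheng, Z., Li, B., and Xue, L. (2025). Collapsing categories for regression with mixed predictors. arXiv:2511.06542.

Stokell, B. G., Shah, R. D., and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society, Series B*, 83.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

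Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24.

Xie, Y. and Huo, X. (2027). The price of learning a high-dimensional template for exact group-label recovery in the critical window. arXiv:2612.42832.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*. North-Holland.
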